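\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Transient probabilities of the fractional M/M/1 queue:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the formula of Cahoy, Polito and Phoha for the state probabilities of the fractional M/M/1 queue. The solution of the governing equations is written as the average of an explicit function over a circle, and the binomial theorem turns this average into their series of generalized Mittag--Leffler functions. No Laplace transform, subordination relation or known solution of the classical queue is used. The proof covers every order $\alpha\in(0,1]$, every initial queue length and all positive arrival and service rates, equal rates included. For $\alpha=1$ it proves Sharma's formula.
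\end{abstract}

\section{Introduction}

Away from the empty state, the length of an M/M/1 queue moves like a random walk, whose law follows from the binomial theorem. All the work in finding the transient law of the queue goes into the boundary at zero. The same holds for the fractional M/M/1 queue of Cahoy, Polito and Phoha \cite{cpp}, in which a Caputo derivative replaces the time derivative of the forward equations.

The main result of \cite{cpp} on this model, Theorem 2.4 there, expresses the state probabilities through generalized Mittag--Leffler functions. Its proof has three parts. The fractional queue is first identified with a time-changed classical queue, through the Laplace transform of its generating function. The classical transient solution is then quoted from Sharma \cite{sharma}, for unequal arrival and service rates. Finally, the time-changed series is transformed and inverted term by term. The boundary problem is therefore solved inside the quoted formula. Later studies of fractional queues also work with time changes and Laplace transforms (see, e.g., \cite{alp,sr,bgs}).

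Our purpose is to prove the same theorem directly from the equations, without any of these three parts. We combine two geometric sequences so that the boundary condition holds, recover the initial condition from a geometric series, and expand by the binomial theorem. The classical queue is not solved beforehand: Sharma's formula is the case $\alpha=1$ of the same computation.

The paper has two further sections. Section \ref{main} recalls the model and contains the whole proof. Section \ref{cons} deduces the subordination relation and, when the arrival rate is below the service rate, the steady-state limit.

\section{State probabilities of the fractional M/M/1 queue}\label{main}

Fix $\alpha\in(0,1]$, an arrival rate $\lambda>0$, a service rate $\mu>0$ and an initial queue length $i\ge0$. Put $\rho=\lambda/\mu$ and $\theta=\lambda+\mu$. For a sequence $x=(x_k)_{k\ge0}$ let
\[
(Lx)_0=-\lambda x_0+\mu x_1,\qquad (Lx)_k=\lambda x_{k-1}-\theta x_k+\mu x_{k+1},\quad k\ge1 .
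\]
The state probabilities $p^\alpha(t)=(p_k^\alpha(t))_{k\ge0}$ of the fractional queue are defined in \cite{cpp} by
\begin{equation}\label{gov}
D_t^\alpha p^\alpha(t)=Lp^\alpha(t),\qquad p^\alpha(0)=v,\qquad\text{where } v_k=\delta_{k,i}.
\end{equation}
Here $D_t^\alpha f=J^{1-\alpha}f'$ is the Caputo derivative of a locally absolutely continuous function on $[0,\infty)$, $J^0$ is the identity, and
\[
J^\beta f(t)=\frac1{\Gamma(\beta)}\int_0^t(t-y)^{\beta-1}f(y)\,\mathrm dy,\qquad\beta>0 .
\]
Recall that $J^\beta J^\gamma=J^{\beta+\gamma}$ and $J^\beta1=t^\beta/\Gamma(\beta+1)$. We call a solution \emph{locally bounded} if $\sup_k|p_k^\alpha(t)|$ is bounded on bounded time intervals. This is automatic for probabilities. The Mittag--Leffler function and its generalization are the entire functions
\[
E_\alpha(w)=\sum_{j=0}^\infty\frac{w^j}{\Gamma(\alpha j+1)},\qquad
E^\nu_{\alpha,\gamma}(w)=\sum_{j=0}^\infty\frac{\nu(\nu+1)\cdots(\nu+j-1)}{j!}\,\frac{w^j}{\Gamma(\alpha j+\gamma)} .
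\]

The ingredients below have a long history. Theorem \ref{series} is the usual Picard iteration. Combinations of two geometric sequences underlie the spectral solution of the classical queue by Ledermann and Reuter \cite{lr} and the trigonometric integrals of Morse and of Tak\'acs (see Abate and Whitt \cite{aw}). For $\alpha=1$, Theorem \ref{average} is a variant of those integrals. Littin \cite{littin} gives spectral representations for time-fractional birth-death processes, and Massey et al.\ \cite{massey} treat the classical finite-capacity queue without transforms. For other work on series solutions when $\alpha=1$, see Conolly and Langaris \cite{cl}, Leguesdron et al.\ \cite{lprs} and Tarabia \cite{tarabia}. What we add is the observation that, on a circle of radius greater than one, the eigenvectors give the series of \cite{cpp} term for term, with no spectral measure to be computed.

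We begin with the dependence on time.

\begin{theorem}\label{series}
Problem \eqref{gov} has exactly one locally bounded solution, namely
\begin{equation}\label{picard}
p^\alpha(t)=\sum_{n=0}^\infty\frac{t^{\alpha n}}{\Gamma(\alpha n+1)}\,L^nv .
\end{equation}
\end{theorem}

\begin{proof}
Applying $J^\alpha$ to \eqref{gov} gives $p^\alpha=v+J^\alpha Lp^\alpha$. After $n$ iterations we obtain the first $n$ terms of \eqref{picard} and the remainder $J^{\alpha n}L^np^\alpha$. Since $\|Lx\|_\infty\le2\theta\|x\|_\infty$, the remainder at time $t$ is at most a constant times $(2\theta t^\alpha)^n/\Gamma(\alpha n+1)$, which tends to zero.

Conversely, by the same estimate each component of \eqref{picard} is an entire function of $t^\alpha$, bounded by $E_\alpha(2\theta t^\alpha)$. We may thus apply $D_t^\alpha$ term by term. It annihilates constants and sends $J^{\alpha n}1$ to $J^{\alpha(n-1)}1$ for $n\ge1$, so \eqref{gov} holds.
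\end{proof}

We turn to the boundary. Write $\langle g\rangle$ for the average of $g(z)$ over the circle $|z|=2$. On this circle $z/(z-1)=1+z^{-1}+z^{-2}+\cdots$, so for every integer $j$
\begin{equation}\label{rules}
\langle z^j\rangle=\delta_{j,0},\qquad
\Big\langle z^j\,\frac{z}{z-1}\Big\rangle=\begin{cases}1,&j\ge0,\\0,&j<0.\end{cases}
\end{equation}
For fixed $t\ge0$ define
\[
\varphi(z)=\lambda z+\frac\mu z,\qquad
F(z)=E_\alpha\big((\varphi(z)-\theta)t^\alpha\big),\qquad
u_k(z)=z^{-k}+(\rho z)^k(\rho z-1)\frac{z}{z-1}.
\]

\begin{theorem}\label{average}
The solution \eqref{picard} satisfies
\begin{equation}\label{rep}
p_k^\alpha(t)=(1-\rho)\rho^k+\langle z^iu_kF\rangle,\qquad k\ge0,\ t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
By the definition of $L$, we have $Lx=(\varphi(z)-\theta)x$ whenever $x$ extends to the index $-1$ in such a way that
\[
\lambda x_{k-1}+\mu x_{k+1}=\varphi(z)x_k\quad(k\ge0),\qquad \mu x_0-\lambda x_{-1}=0 .
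\]
Both $x_k=z^{-k}$ and $x_k=(\rho z)^k$ satisfy the first condition. For them $\mu x_0-\lambda x_{-1}$ equals $\mu(1-\rho z)$ and $\mu(z-1)/z$, respectively. These two values cancel in the combination $u=(u_k)$, so $Lu=(\varphi-\theta)u$. The second value vanishes at $z=1$, where $\varphi=\theta$, so $L$ annihilates the sequence $(\rho^k)$.

By \eqref{rules}, $\langle z^iu_k\rangle=\delta_{k,i}+\rho^k(\rho-1)$, that is,
\[
v_k=(1-\rho)\rho^k+\langle z^iu_k\rangle .
\]
Hence $(L^nv)_k=\langle z^iu_k(\varphi-\theta)^n\rangle$ for $n\ge1$. We insert this in \eqref{picard} and sum under the average, where the series converges uniformly, to get \eqref{rep}.
\end{proof}

Expanding \eqref{rep} now gives Theorem 2.4 of \cite{cpp}.

\begin{theorem}\label{formula}
For $\alpha\in(0,1]$, $\lambda,\mu>0$, integers $i,k\ge0$ and $t\ge0$, the state probabilities are
\begin{align}\label{cppformula}
p_k^\alpha(t)={}&(1-\rho)\rho^k
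+\rho^k\sum_{r=0}^\infty\sum_{m=0}^{k+r+i}\frac{r-m}{r+m}\binom{r+m}{r}\lambda^r\mu^{m-1}c_{r+m-1}\\
&+\sum_{r=0}^\infty\left[\binom{k+2r-i}{r}-\binom{k+2r-i}{k+r}\right]\lambda^{k+r-i}\mu^r\,c_{k+2r-i},\notag
\end{align}
where
\[
c_n=t^{\alpha n}E^{n+1}_{\alpha,\alpha n+1}\big[-(\lambda+\mu)t^\alpha\big].
\]
As is implicit in \cite{cpp}, the term $r=m=0$ is zero, and so is every term whose binomial coefficient $\binom nj$ does not satisfy $0\le j\le n$. The series converge absolutely.
\end{theorem}

\begin{proof}
For every complex $w$, the binomial theorem gives
\begin{equation}\label{taylor}
E_\alpha\big((w-\theta)t^\alpha\big)
=\sum_{n,j\ge0}\binom{n+j}{j}\frac{w^n(-\theta)^jt^{\alpha(n+j)}}{\Gamma(\alpha j+\alpha n+1)}
=\sum_{n\ge0}c_nw^n .
\end{equation}
The rearrangement is valid because the absolute values in the double series sum to $E_\alpha((|w|+\theta)t^\alpha)$. Thus $F=\sum_nc_n\varphi^n$. We expand $\varphi^n$, and also $(\lambda z-\mu/z)\varphi^n=z(\varphi^{n+1})'/(n+1)$, to obtain
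\begin{align}
F&=\sum_{a,b\ge0}\binom{a+b}{b}\lambda^a\mu^b\,c_{a+b}\,z^{a-b},\label{F}\\
\Big(\rho z-\frac1z\Big)F&=\sum_{\substack{r,m\ge0\\ r+m\ge1}}\frac{r-m}{r+m}\binom{r+m}{r}\lambda^r\mu^{m-1}c_{r+m-1}\,z^{r-m}.\label{dF}
\end{align}
Since $\sum_n|c_n|\varphi(2)^n<\infty$, both series converge absolutely and uniformly on $|z|=2$. After multiplication by a continuous function they can be averaged term by term, and the resulting series converge absolutely. Now the identity $(\rho z-1)z=(\rho z^2-1)-(z-1)$ yields
\[
z^iu_kF=\rho^kz^{k+i}\frac{z}{z-1}\Big(\rho z-\frac1z\Big)F\;+\;z^{i-k}F\;-\;\rho^kz^{k+i}F ,
\]
and we average the three terms by \eqref{rules}.

The first average keeps the terms of \eqref{dF} with $k+i+r-m\ge0$, which gives the double sum in \eqref{cppformula}. The second keeps the terms of \eqref{F} with $(a,b)=(k+r-i,r)$, which gives the first binomial coefficient in the last sum. The third keeps those with $(a,b)=(r-i,k+r)$. It gives the second binomial coefficient, because $\rho^k\lambda^{r-i}\mu^{k+r}=\lambda^{k+r-i}\mu^r$. So \eqref{rep} is \eqref{cppformula}.
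\end{proof}

\begin{remark}
For $\alpha=1$ we have $c_n=e^{-\theta t}t^n/n!$, and \eqref{cppformula} is the formula of Sharma \cite[(2.2.16)]{sharma} that is taken as known in \cite{cpp}. The restriction $\lambda\ne\mu$ made in the proof there plays no role above.
\end{remark}

\begin{remark}
The numbers $\theta^nc_n$ are the fractional Poisson probabilities, and \eqref{taylor} is a form of their known generating function (see Laskin \cite{laskin} and Beghin and Orsingher \cite{bo}). The function $F$ also appears in Souza and Rodriguez \cite[Theorem 2.3]{sr}, in an expression for the generating function of the queue that still contains the unknown $p_0^\alpha$.
\end{remark}

\section{Subordination and steady-state behavior}\label{cons}

Two further statements of \cite{cpp} follow quickly. Neither was used above.

\begin{remark}
Let $N(t)$ be the classical queue started at $i$. For $\alpha\in(0,1)$, let $Y(t)$ be the inverse of an independent subordinator with Laplace exponent $s^\alpha$. Its moments are $\mathbb E\,Y(t)^n=n!\,t^{\alpha n}/\Gamma(\alpha n+1)$ (see Bingham \cite{bingham}). We use \eqref{picard} first with order $1$ and then with order $\alpha$:
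\[
\Pr\{N(Y(t))=k\}=\mathbb E\sum_{n=0}^\infty\frac{Y(t)^n}{n!}(L^nv)_k=p_k^\alpha(t).
\]
Fubini's theorem applies because $|(L^nv)_k|\le(2\theta)^n$. This is the subordination relation of \cite[Theorem 2.2]{cpp}. It confirms that the solution of \eqref{gov} is a probability distribution, and that Theorem \ref{formula} holds equally if the fractional queue is defined by the time change.
\end{remark}

\begin{remark}
The proof of Theorem \ref{average} works on any circle $|z|=R>1$. If $\lambda<\mu$ we may take $R=\rho^{-1/2}$. On that circle $\varphi-\theta$ is real and at most $-(\sqrt\mu-\sqrt\lambda)^2$. Since $E_\alpha(-x)\to0$ as $x\to+\infty$, the function $F$ tends to zero uniformly there, and \eqref{rep} gives
\[
\lim_{t\to\infty}p_k^\alpha(t)=(1-\rho)\rho^k,\qquad\lambda<\mu .
\]
For $\lambda>\mu$ formula \eqref{cppformula} remains valid, but its first term is negative and is not the limit.
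\end{remark}

\begin{thebibliography}{99}

\bibitem{aw} J. Abate and W. Whitt. Simple spectral representations for the M/M/1 queue. \emph{Queueing Systems}, 3:321--346, 1988.

\bibitem{alp} G. Ascione, N. Leonenko and E. Pirozzi. Fractional Erlang queues. arXiv:1812.10773, 2018.

\bibitem{bo} L. Beghin and E. Orsingher. Poisson-type processes governed by fractional and higher-order recursive differential equations. \emph{Electron. J. Probab.}, 15:684--709, 2010.

\bibitem{bingham} N. H. Bingham. Limit theorems for occupation times of Markov processes. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 17:1--22, 1971.

\bibitem{bgs} J. Butt, N. Georgiou and E. Scalas. Queuing models with Mittag-Leffler inter-event times. arXiv:2211.13127, 2022.

\bibitem{cpp} D. O. Cahoy, F. Polito and V. Phoha. Transient behavior of fractional queues and related processes. \emph{Methodol. Comput. Appl. Probab.}, 17:739--759, 2015. arXiv:1303.6695.

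\bibitem{cl} B. W. Conolly and C. Langaris. On a new formula for the transient state probabilities for M/M/1 queues and computational implications. \emph{J. Appl. Probab.}, 30:237--246, 1993.

\bibitem{laskin} N. Laskin. Fractional Poisson process. \emph{Commun. Nonlinear Sci. Numer. Simul.}, 8:201--213, 2003.

\bibitem{lr} W. Ledermann and G. E. H. Reuter. Spectral theory for the differential equations of simple birth and death processes. \emph{Phil. Trans. R. Soc. London A}, 246:321--369, 1954.

\bibitem{lprs} P. Leguesdron, J. Pellaumail, G. Rubino and B. Sericola. Transient analysis of the M/M/1 queue. \emph{Adv. Appl. Probab.}, 25:702--713, 1993.

\bibitem{littin} J. Littin. Time-fractional birth and death processes. arXiv:2004.14177, 2020.

\bibitem{massey} W. A. Massey, E. Ekwedike, R. C. Hampshire and J. J. Pender. A transient symmetry analysis for the M/M/1/k queue. \emph{Queueing Systems}, 103:1--43, 2023.

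\bibitem{sharma} O. P. Sharma. \emph{Markovian Queues}. Ellis Horwood, 1990.

\bibitem{sr} M. de Oliveira Souza and P. M. Rodriguez. On a fractional queueing model with catastrophes. arXiv:2012.09317, 2020.

\bibitem{tarabia} A. M. K. Tarabia. A new formula for the transient behaviour of a non-empty M/M/1/$\infty$ queue. \emph{Appl. Math. Comput.}, 132:1--10, 2002.

\end{thebibliography}

\end{document}
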